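# Long-term Memory in Sublinear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much storage long-term memory requires in the expert problem. Consider $K$ experts, $T$ rounds of oblivious losses, and a benchmark with $S$ segments but only $n$ distinct experts. Known algorithms that exploit a small $n$ store at least $K$ numbers, while known streaming algorithms pay polynomially in $K$ at every switch. We give a parameter-free algorithm that uses $M$ bits and has regret $\tilde O(\sqrt{T(S+nK/M)})$ whenever $M\ge n\,\mathrm{polylog}(KT)$. We prove a matching lower bound, and show that the optimal regret jumps to $\tilde\Theta(\sqrt{TSK/M})$ once $M\le n/8$. On stochastic losses with gap $\Delta$, the same algorithm has regret $\tilde O((S+nK/M)/\Delta)$. Our approach builds on the learned confidences of Zheng, Luo, Diakonikolas and Wang (2019), which we use to turn regret minimization into a problem with nonnegative gains.

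## 1 Introduction

This paper studies the space complexity of the expert problem in changing environments. In each of $T$ rounds a learner follows one of $K$ experts and then observes all their losses. In the streaming model of Srinivas et al. [15], the learner may carry only $M\le K$ bits from one round to the next.

Static regret in this model is well understood. Following the first sublinear-space algorithm for oblivious losses [10], Peng and Rubinstein [9] obtained regret $\tilde O(\sqrt{TK/M})$, which matches the lower bounds of [13, 15]. Less is known when the best expert changes. Braverman et al. [4] recently achieved regret $\tilde O(\sqrt{K|J|})$ on every interval $J$ in polylogarithmic space. Against a benchmark with $S$ segments, this gives
$$\tilde O\big(\sqrt{TSK}\big).\tag{1}$$
This bound charges for a new search through all the experts in every segment, even if the benchmark alternates between the same two.

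When space is free, repeated searches can be avoided. Answering a question of Freund, Bousquet and Warmuth [3] designed algorithms with *long-term memory*, which pay for finding each of the $n$ distinct benchmark experts only once. Their work and its successors [8, 11, 17] give regret
$$O\big(\sqrt{T(S\ln T+n\ln K)}\big),\tag{2}$$
and a version for online convex optimization is studied in [1]. However, every algorithm known to achieve (2) keeps a weight for each expert, although naming the $n$ useful ones takes only $n\log_2K$ bits.

This leaves Freund's problem in the streaming model: *can a learner with far fewer than $K$ bits pay for each recurring expert only once, and how many bits does it need?* To our knowledge this was open even for $n=2$.

**Overview of our contributions.** We answer both parts of the question up to logarithmic factors.

1. With $M\ge n\,\mathrm{polylog}(KT)$ bits, we achieve regret $\tilde O(\sqrt{T(S+nK/M)})$. For constant $n$ and polylogarithmic space, this improves (1) to $\tilde O(\sqrt{T(S+K)})$. For instance, if $S=K=T^{2/3}$, then (1) is vacuous, whereas our regret is $\tilde O(T^{5/6})$, which is optimal even with unlimited space. (Section 3)

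2. The algorithm needs neither $S$ nor $n$. On stochastic losses with gap $\Delta$, its regret improves to $\tilde O((S+nK/M)/\Delta)$. If the benchmark has too many experts to store, both bounds hold with $n$ replaced by the number of misses of an optimal cache. (Section 3.3)

3. We prove a matching lower bound. We also show that long-term memory is impossible when $M\le n/8$, where the optimal regret is $\tilde\Theta(\sqrt{TSK/M})$. A polylogarithmic change in space can therefore change the regret by a polynomial factor. (Section 4)

Our starting point is the reduction of Zheng et al. [17]. It gives each expert a two-action switching learner, with a bias in its loss, that decides when the expert should be trusted. A master algorithm with static regret then combines the experts. A related construction appears in [5].

One cannot simply use a streaming algorithm as this master. There are $K$ confidence learners to store. Moreover, the master's losses depend on its own decisions, and adaptive losses require about $\sqrt K$ bits in general [9].

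We use the confidence learners differently. Measured against a fixed baseline, a biased confidence learner almost never loses, and it gains whenever its expert has a long good stretch. Gains are thus essentially nonnegative, so it suffices to collect a small fraction of them and repeat with the improved baseline. We show that a knockout tournament among sampled experts collects such a fraction in polylogarithmic space. Taking $S=1$ also gives a short proof of the bound of [9] in expectation.

Several other ingredients have precedents. Improving a baseline at negligible risk is the subject of [7, 12], and stacking greedy online learners goes back to [16]. Asking what would have happened to an expert had it been sampled is the approach of [10]. Merging pools on a dyadic schedule is used in [9].

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$, $(a)_+=\max\{a,0\}$ and $\lambda=\lceil\log_2(KT)\rceil$, where $K,T\ge2$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\lambda$. The point mass on expert $i$ is $e_i$.

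An *$M$-bit learner* has a state $\sigma_t\in\{0,1\}^M$. In round $t$ it selects $I_t\in[K]$ using $t$, $\sigma_{t-1}$ and random coins. It then sees $\ell_t\in[0,1]^K$ and computes $\sigma_t$. Our algorithm uses only fresh coins, while our lower bound allows free access to all past coins. The losses are *oblivious*: they may be random, but are independent of the learner's coins. The regret against a fixed benchmark $i_1,\dots,i_T$ is
$$\mathcal R(i_{1:T})=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)-\ell_t(i_t)\Big].$$
Throughout, the benchmark has at most $S$ constant segments and at most $n$ distinct experts.

**Working sets.** Consider partitions of $[T]$ into intervals, each containing at most $k$ distinct benchmark experts. The *cost* of a partition is the sum of these counts over its intervals, and $F_k$ denotes the minimum cost. Thus $F_n\le n$ and $F_1\le S$.

For $k\ge2$, $F_k$ is at most four times the number of misses of any initially empty cache of size $\lfloor k/2\rfloor$ that serves $i_1,\dots,i_T$. This is the phase argument of [14]. In the greedy partition, every interval but the last forces at least $k/2$ misses. If there is only one interval, each of its experts forces a miss.

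**Stochastic setting.** The losses have *gap* $\Delta>0$ if $\mathbb E[\ell_t(j)-\ell_t(i_t)\mid\ell_1,\dots,\ell_{t-1}]\ge\Delta$ for all $t$ and all $j\ne i_t$.

**Confidence relative to a baseline.** Given baseline distributions $p_t$ over $[K]$, let
$$r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i)\in[-1,1].$$
Following expert $i$ with confidence $z\in[0,1]$ means playing $p_t+z(e_i-p_t)$. This lowers the loss by $z\,r_t(i)$, the confidence-rated regret of [2].

## 3 A Layered Framework for Small Space

Our algorithm is a chain of *layers*. Each layer receives a baseline and outputs a slightly better one, and no information flows backward along the chain. We assume $T=2^h$, padding with zero loss vectors if necessary. Note that $h+1\le\lambda$.

### 3.1 From confidences to nonnegative gains

Fix $\eta\in\{2^{-1},\dots,2^{-h}\}$ and let $D=2\lambda/\eta$. As in [17], we subtract a bias from the instantaneous regret. We also round it:
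$$\delta_t(i)=\tfrac1T\big\lfloor T\big(r_t(i)-\eta\,r_t(i)^2\big)\big\rfloor\in[-2,1].$$
A *confidence learner* for expert $i$ stores one number $y\in[0,D]$ and uses confidence $z(y)=e^{\eta(y-D)}$. After round $t$ it records an *overflow* $o_t$ and updates its state:
$$o_t=(y+\delta_t(i)-D)_+,\qquad y\leftarrow\min\{D,\,(y+\delta_t(i))_+\}.\tag{3}$$

The overflow is nonnegative and, up to small errors, lies between the expert's biased advantage and the gain that the learner realizes (see Appendix A.1 for the proof).

**Lemma 1.** *Run a confidence learner for expert $i$ on an interval $J$, and let $z_t$ be its confidence in round $t$.*

*(a) From any initial state, $\sum_{t\in J}o_t\ge\sum_{t\in J}\delta_t(i)-D$.*

*(b) From an initial state $y\le1$, $\sum_{t\in J}z_tr_t(i)\ge\sum_{t\in J}o_t-4|J|/(KT)^2$.*

For the analysis, give every expert an *ideal* confidence learner that starts from $y=0$ in round 1, and denote its overflow by $o_t(i)$. Applying part (a) to each segment of the benchmark gives
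$$\sum_{t}o_t(i_t)\ \ge\ \sum_tr_t(i_t)-\eta\sum_tr_t(i_t)^2-SD-1.\tag{4}$$
So a baseline with large regret produces a large overflow. We cannot afford to store the ideal learners, and the next step is to collect some of their overflow without them.

### 3.2 One layer in polylogarithmic space

A layer keeps a short list of *candidates*. Each candidate consists of an expert, the state $y$ of a confidence learner, and a *score*, which is the overflow it has recorded so far. A candidate with score zero is *pending*.

---

**Algorithm 1: One layer with parameter $\eta$**

Start with an empty list. For $t=1,\dots,T$:

1. Receive $p_t$ and output $p'_t=p_t+\frac1{4\lambda}\sum_{c}z(y_c)(e_{i_c}-p_t)$, where $c$ ranges over the candidates.
2. Receive $\ell_t$. Update each candidate by (3) and add its overflow to its score. Delete pending candidates with $y=0$.
3. Among candidates whose score has just become positive, keep one with the highest score, the *winner* of $\{t\}$. Delete the others.
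4. For each longer dyadic interval $J$ ending at $t$, from shortest to longest, compare the current scores of the winners of its two halves. Keep the higher as the winner of $J$ and delete the other.
5. *Mark* each pair $(i,j)\in[K]\times[T]$ independently with probability $1/(KDT)$. For each marked pair with $j/T\le\delta_t(i)$, add a candidate with expert $i$, state $y=j/T$ and score $0$.
6. If more than $3\lambda$ candidates are pending, erase the list and output the baseline in all later rounds.

Ties are broken by a fixed rule. A lone contestant wins, and an interval without contestants has no winner.

---

To understand Line 5, picture the state of an ideal learner as the height of a stack of small units. Units are pushed and popped at the top, and fall out of the bottom when the height exceeds $D$. A pending candidate is a marked unit, and its state is its depth in the stack. Two useful facts follow:

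- The stacks have bounded height, so on average at most one candidate is pending, whatever the losses are.
- When a marked unit falls out, the stack is full. From then on the candidate simulates the ideal learner exactly.

Lines 3 and 4 decide which of these simulations to keep. A benchmark expert can be eliminated only by a rival with at least the same score, and the layer has already profited from that rival. The next lemma makes this precise (see Appendix A.2).

**Lemma 2.** *Run Algorithm 1 without Line 6 on a fixed sequence $(p_t,\ell_t)$, and let $W$ be the sum of the final scores of all candidates ever created. Consider a partition of $[T]$ into dyadic intervals with cost $F$ and at most $k$ distinct benchmark experts per interval. Then for every $\kappa>0$,*
$$\sum_to_t(i_t)\le F\kappa+\Big(k\lambda+\frac{KD}{\kappa}\Big)\mathbb E[W].$$

Combining the two lemmas gives the guarantee for one layer (see Appendix A.3).

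**Lemma 3.** *Algorithm 1 uses $O(\lambda^2)$ bits. Suppose its inputs are independent of its coins. Let $R$ and $R'$ be the expected regrets of $(p_t)$ and $(p'_t)$, and let $V=\mathbb E\sum_tr_t(i_t)^2$. Then, with $F,k,\kappa$ as in Lemma 2,*
$$R'\le R+\frac2K-\frac{(R-\eta V-SD-F\kappa-1)_+}{4\lambda\,(k\lambda+KD/\kappa)}.$$

### 3.3 Stacking layers for the best of both worlds

By Lemma 3, a badly tuned layer does almost no harm. We can therefore place layers for all values of $\eta$ in one chain, with no master algorithm. Let $c_0\ge1$ be a constant such that a layer fits in $c_0\lambda^2$ bits.

---

**Algorithm 2: Long-term memory with $M$ bits**

Let $L=\lfloor M/(c_0\lambda^3)\rfloor$. Form a chain of $hL$ independent copies of Algorithm 1, with $L$ consecutive copies for each $\eta\in\{2^{-1},\dots,2^{-h}\}$. For $t=1,\dots,T$:

1. Give the baseline $e_1$ to the first layer, and give each layer's output to the next.
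2. Sample $I_t$ from the output of the last layer.
3. Pass $\ell_t$ to all layers.

---

Our main result follows (see Appendix A.4 for the proof).

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for all $M\le K$. Algorithm 2 uses at most $M$ bits, and for every benchmark and every integer $1\le k\le M/(c\lambda^6)$:*

- *for arbitrary oblivious losses, $\mathcal R(i_{1:T})=O\Big(\sqrt{T\big(\lambda S+\lambda^7F_kK/M\big)}\Big)$;*
- *for losses with gap $\Delta$, $\mathcal R(i_{1:T})=O\big((\lambda S+\lambda^7F_kK/M)/\Delta\big)$.*

*In particular, if $M\ge cn\lambda^6$, both bounds hold with $n$ in place of $F_k$.*

To interpret the bounds, suppose that good experts have advantage $\Delta$. Testing an expert takes about $1/\Delta^2$ rounds, and about $M$ tests can run at once. Finding an unknown good expert therefore costs regret $K/(M\Delta)$. Noticing that a stored expert has become good again costs only $1/\Delta$. Theorem 4 says that the learner pays the first price once per miss of an optimal cache of size $M/\mathrm{polylog}(KT)$, and the second once per switch. It does so without ever observing the benchmark that this cache would serve.

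The algorithm reads only $O(M)$ coordinates of each loss vector in expectation: those of expert 1, of the candidates, and of the marked pairs.

## 4 Negative Results

We now show that each term in Theorem 4 is necessary up to logarithmic factors, and so is the requirement that $M$ exceed $n$.

**Theorem 5.** *Let $K\ge4$, $M\ge1$ and $2\le n\le S\le T$. Put $F=S$ if $M\le n/8$, and $F=n$ otherwise. For every $M$-bit learner, there are a loss sequence and a benchmark with at most $S$ segments and $n$ distinct experts such that*
$$\mathcal R(i_{1:T})=\Omega\Big(\min\Big\{T,\sqrt{T(S+FK/M)}\Big\}\Big).$$

The hard instance cycles through $n$ random experts, giving each a small advantage in turn. At the start of a cycle, the state holds on average at most $M/n$ bits about each of them. When this is a small constant, earlier cycles are of little use and the search has to be repeated. We bound the cost of one search by Shamir's hide-and-seek argument [13]. The proof is in Appendix B.

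Applying Theorem 4 with $k=n$ and with $k=1$ now gives the trade-off.

**Corollary 6.** *Under the conditions of Theorem 5, and for $c\lambda^6\le M\le K$, the minimax regret of $M$-bit learners is*
$$\begin{cases}\tilde\Theta\big(\min\{T,\sqrt{T(S+nK/M)}\}\big)&\text{if }M\ge cn\lambda^6,\\[3pt]\tilde\Theta\big(\min\{T,\sqrt{TSK/M}\}\big)&\text{if }M\le n/8.\end{cases}$$

Thus the unrestricted rate $\tilde O(\sqrt{TS})$ is reached with $\tilde O(n+nK/S)$ bits. When $S\ge K$, this is little more than the space needed to name the benchmark's experts.

## 5 Conclusion

We have shown that long-term memory takes $\tilde\Theta(n)$ bits, and determined the optimal regret on both sides of this threshold. Learned confidences make this possible by turning signed regret into nonnegative overflow, which can be sampled and collected in small space.

Our results do not determine the regret in the polylogarithmic window $n/8<M<cn\lambda^6$. They also concern expected regret and oblivious losses. It would be interesting to obtain the same improvement with two queries per round, as in [4], and to find the trade-off for adaptive losses.

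## A Proofs for Section 3

### A.1 Proof of Lemma 1

Let $y_t$ be the state after round $t$, and drop the index $i$. By (3), $y_t\ge y_{t-1}+\delta_t-o_t$. Summing over $J$ proves (a), since all states lie in $[0,D]$.

For (b), define $\Psi(y)=z(y)/\eta$ on all of $\mathbb R$, so that $\Psi'=z$. The inequality $e^{a-a^2}\le1+a$ for $a\ge-1/2$ gives $e^{\eta\delta_t}\le1+\eta r_t$. Hence
$$\Psi(y_{t-1}+\delta_t)\le\Psi(y_{t-1})+z_tr_t.$$
Clipping at $D$ lowers $\Psi$ by at least $o_t$, because $\Psi'\ge1$ above $D$. Clipping at $0$ raises $\Psi$ by at most $2z(0)$, because $\delta_t\ge-2$. Therefore
$$\Psi(y_t)+o_t\le\Psi(y_{t-1})+z_tr_t+2z(0).$$
Sum over $J$. The initial potential exceeds the final one by at most $\Psi(1)-\Psi(0)\le z(1)\le2z(0)$. The claim follows from $z(0)=e^{-2\lambda}\le(KT)^{-2}$. ∎

### A.2 Proof of Lemma 2

**First step: stacks.** Represent the ideal learner of expert $i$ by a stack of at most $DT$ units, each of mass $1/T$. In round $t$:

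- if $\delta_t(i)<0$, pop $T|\delta_t(i)|$ units from the top, or all of them if there are fewer;
- otherwise, push $T\delta_t(i)$ new units, and let the units of depth greater than $DT$ *fall*, deepest first.

The top unit has depth 1. The mass of the stack equals the ideal state, and the mass that falls in round $t$ is $o_t(i)$. None of this depends on the layer's coins.

Identify the pair $(i,j)$ of Line 5 with the newly pushed unit of depth $j$, if there is one. This unit does not fall in the same round, since $j\le T\le DT$. The units are then marked independently with probability $1/(KDT)$, and the candidates are exactly the marked units.

While a marked unit is in its stack, its candidate is pending and has state equal to its depth divided by $T$. The candidate is deleted in Line 2 exactly when the unit is popped. Its score becomes positive exactly when the unit falls. After that round, the candidate and the ideal learner both have state $D$, so they agree for as long as the candidate is kept.

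For a unit $u$ that falls during a dyadic interval $J$, let $s_u(J)$ be the mass of the units of the same expert that fall from $u$ onward, including $u$, up to the end of $J$. If $u$ is a contestant at $J$, its score there is $s_u(J)$. For a fixed expert and a fixed $J$, these deterministic values are distinct positive multiples of $1/T$. So for every $a\ge0$,
$$\text{the units of one expert that fall in }J\text{ with }s_u(J)\le a\text{ have mass at most }a.\tag{5}$$

**Second step: three kinds of units.** Let $w(J)$ be the score of the winner of $J$ at the end of $J$, or $0$ if there is no winner. Disjoint intervals have different winners, and scores never decrease. Hence
$$\sum_Jw(J)\le W\quad\text{for every family of disjoint dyadic intervals.}\tag{6}$$

Call the intervals of the given partition *cells*. A unit is *relevant* if it falls during a cell in which its expert occurs in the benchmark. The relevant units have mass at least $\sum_to_t(i_t)$.

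For a relevant unit $u$ in cell $C$, consider the run in which $u$ is marked and all other marks are unchanged. In that run, $u$ either wins $C$ or is eliminated at some dyadic $J\subseteq C$. Which of these *would* happen is independent of the actual mark of $u$. Each relevant unit is of at least one of the following kinds.

*(i) Units with $s_u(C)<\kappa$.* By (5), their total mass is at most $F\kappa$.

*(ii) Units that would be eliminated at some $J\subseteq C$.* In the modified run, some other contestant $v$ at $J$ has $s_v(J)\ge s_u(J)$. This $v$ is also a contestant at $J$ in the actual run. That is clear if $J$ is a single round. Otherwise, $v$ is the winner of the half of $J$ in which $u$ does not fall, and this winner depends only on the marks of units that fall in that half.

Thus $s_u(J)\le w(J)$, where $w(J)$ refers to the actual run. At most $k$ experts are relevant in $C$, so by (5) the relevant units that would be eliminated at $J$ have mass at most $k\,w(J)$. Applying (6) to each of the $h+1\le\lambda$ dyadic lengths bounds the total mass of this kind by $k\lambda W$.

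*(iii) Units with $s_u(C)\ge\kappa$ that would win $C$.* Let $\mu_C$ be their mass in cell $C$. Such a unit wins $C$ if it is marked, and $C$ has at most one winner. Summing over the relevant $u$ in $C$ with $s_u(C)\ge\kappa$ and using independence,
$$\mathbb E[w(C)]\ge\kappa\sum_u\frac{\Pr[u\text{ would win }C]}{KDT}=\frac{\kappa}{KD}\,\mathbb E[\mu_C].$$
By (6), the expected total mass of this kind is at most $(KD/\kappa)\,\mathbb E[W]$.

Adding the three bounds and taking expectations proves the lemma. ∎

### A.3 Proof of Lemma 3

After round $t<T$, the list contains at most $3\lambda$ pending candidates, and at most one winner for each maximal dyadic subinterval of $[t]$. So it has at most $3\lambda+h\le4\lambda$ entries, and the output in Line 1 is a distribution. An entry needs $O(\lambda)$ bits for its expert, its state, its score and the interval it has won. This proves the space bound.

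Condition on the inputs. Couple the runs with and without Line 6 by using the same marks, and let $W^\circ$ and $W$ be their total final scores. Every candidate starts with $y\le1$, and in the run with Line 6 the candidates' lifetimes sum to at most $4\lambda T$. By Lemma 1(b),
$$\sum_t\langle p_t-p_t',\ell_t\rangle\ \ge\ \frac{W^\circ}{4\lambda}-\frac4{K^2T}\ \ge\ \frac{W^\circ}{4\lambda}-\frac1K.$$

We next compare $W^\circ$ with $W$. The stacks hold at most $KDT$ units in total. So after any round of the run without Line 6, the number of pending candidates is a sum of independent indicators with mean at most 1. It exceeds $3\lambda$ with probability at most $1/(3\lambda+1)!\le(KT)^{-3}$. Hence the two runs differ with probability at most $K^{-3}T^{-2}$.

In each round, overflow is recorded by at most $h$ earlier winners and at most $KT$ newly fallen units, and each records at most 1. So $W\le2KT^2$, which gives $\mathbb E[W^\circ]\ge\mathbb E[W]-2/K^2$. Averaging over the inputs,
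$$R'\le R+\frac2K-\frac{\mathbb E[W]}{4\lambda}.$$
Finally, $W\ge0$, and Lemma 2 together with (4) gives
$$(k\lambda+KD/\kappa)\,\mathbb E[W]\ge R-\eta V-SD-F\kappa-1.\qquad∎$$

### A.4 Proof of Theorem 4

The chain uses at most $hL\cdot c_0\lambda^2\le M$ bits and has at most $K$ layers. The inputs of a layer depend only on the losses and on the coins of earlier layers, so Lemma 3 applies to every layer. For $c$ large enough, $L\ge16k\lambda^3$ and $L=\Omega(M/\lambda^3)$.

Take a partition that attains $F_k$, and split each of its intervals into at most $2\lambda$ dyadic intervals. The resulting partition has cost $F\le2\lambda F_k$. Define
$$Z=2\lambda\Big(S+\frac{32\lambda^3F_kK}{L}\Big)=O\Big(\lambda S+\frac{\lambda^7F_kK}{M}\Big).$$
For a layer with parameter $\eta$, choose $\kappa=16\lambda^2KD/L$. Then $SD+F\kappa\le Z/\eta$ and $4\lambda(k\lambda+KD/\kappa)\le L/(2\lambda)$. Lemma 3 therefore gives
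$$R'\le R+\frac2K-\frac{2\lambda}L\Big(R-\eta V-\frac Z\eta-1\Big)_+.\tag{7}$$

In each setting we will find $\eta$ and $A\ge0$ such that all $L$ layers with parameter $\eta$ satisfy
$$R'\le R+\frac2K-\frac\lambda L(R-A)_+.\tag{8}$$
This implies $(R'-A)_+\le(1-\lambda/L)(R-A)_+ +2/K$. The regret entering these layers is at most $T$, and $T(1-\lambda/L)^L\le Te^{-\lambda}\le1$. Each later layer adds at most $2/K$. Since there are at most $K$ layers in all, the final regret is at most $A+3$.

**Adversarial setting.** If $Z\ge T/4$, then $\mathcal R(i_{1:T})\le T\le2\sqrt{TZ}$. Otherwise, some available $\eta$ is within a factor of two of $\sqrt{Z/T}$. Since $V\le T$, inequality (7) implies (8) with $A=\eta T+Z/\eta+1=O(\sqrt{TZ})$.

**Stochastic setting.** We use the self-bounding argument of [6, 17]. The baseline $p_t$ of any layer is determined by past losses and coins, so
$$\mathbb E[r_t(i_t)]\ge\Delta\,\mathbb E[1-p_t(i_t)].$$
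Also $r_t(i_t)^2\le|r_t(i_t)|\le1-p_t(i_t)$. Padded rounds contribute to neither $R$ nor $V$, and therefore $V\le R/\Delta$.

If $\Delta<2/T$, then $Z/\Delta\ge T$ and the claim is trivial. Otherwise, choose $\eta\in(\Delta/4,\Delta/2]$, so that $R-\eta V\ge R/2$. Then (7) implies (8) with $A=2Z/\eta+2=O(Z/\Delta)$. ∎

## B Proof of Theorem 5

The bound $\Omega(\sqrt{TS})$ is standard and holds with unlimited space. Let all losses be independent fair bits, and let the benchmark use the better of experts 1 and 2 on each of $S$ nearly equal segments. It remains to prove the bound $\Omega(\min\{T,\sqrt{TFK/M}\})$.

**Construction.** Set
$$F'=n\lfloor F/n\rfloor\ge F/2,\qquad m=\lfloor T/F'\rfloor,\qquad\varepsilon=\min\Big\{\frac12,\ \frac14\sqrt{\frac K{mM}}\Big\}.$$
Draw $x_1,\dots,x_n$ independently and uniformly from $[K]$. There are $F'/n$ cycles, each with $n$ segments of $m$ rounds. In the $j$-th segment of a cycle, the benchmark expert is $x_j$. Given the $x_j$, all losses are independent bits. Their mean is $(1-\varepsilon)/2$ for the current benchmark expert and $1/2$ for the others. Leftover rounds extend the last segment.

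The expected regret in round $t$ is $(\varepsilon/2)\Pr[I_t\ne i_t]$. We bound the total from below for each fixed value of the learner's coins, so we may assume that the learner is deterministic.

**One segment.** This step follows [13]. Number the rounds of a segment $1,\dots,m$, and suppose first that its initial state $\sigma_0$ is independent of its benchmark expert. Let $P_i$ be the law of $(\sigma_0,\dots,\sigma_m)$ when that expert is $i$, and let $P_0$ be the law when all losses are fair bits. Put
$$\xi_t(i)=1-2\ell_t(i),\qquad b_t(i)=\mathbb E_0[\xi_t(i)\mid\sigma_{t-1},\sigma_t].$$
The transition probabilities under $P_i$ and $P_0$ have ratio $1+\varepsilon b_t(i)$. We have $\mathbb E_0[b_t(i)]=0$, and $-\ln(1+a)\le-a+a^2$ for $a\ge-1/2$. So the chain rule gives
$$\mathrm{KL}(P_0\|P_i)\le\varepsilon^2\sum_{t=1}^m\mathbb E_0[b_t(i)^2].$$

Let $\mathsf I$ denote mutual information in nats. Under $P_0$, the coordinates of $\xi_t$ are independent given $\sigma_{t-1}$. Together with Pinsker's inequality, this yields
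$$\sum_i\mathbb E_0[b_t(i)^2]\le2\sum_i\mathsf I(\xi_t(i);\sigma_t\mid\sigma_{t-1})\le2\,\mathsf I(\xi_t;\sigma_t\mid\sigma_{t-1})\le2M.$$
Since $I_t$ is a function of $\sigma_{t-1}$, Pinsker's and Jensen's inequalities now give, for each $t\le m$,
$$\frac1K\sum_iP_i[I_t=i]\le\frac1K+\sqrt{\frac{m\varepsilon^2M}K}\le\frac12.$$

Now allow $\sigma_0$ to depend on the benchmark expert $x$. The law of $(\sigma_0,x)$ is within total variation distance $\sqrt{\mathsf I(\sigma_0;x)/2}$ of the product of its marginals. Given this pair, the segment evolves in the same way under both laws. Therefore
$$\Pr[I_t=x]\le\frac12+\sqrt{\mathsf I(\sigma_0;x)/2}.\tag{9}$$

**One cycle.** Let $\sigma$ be the state at the start of a cycle, and let $\sigma^{(j)}$ be the state at the start of its $j$-th segment. The latter is a function of $\sigma$, of $x_1,\dots,x_{j-1}$, and of fresh noise. Since the $x_j$ are independent,
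$$\sum_{j=1}^n\mathsf I(\sigma^{(j)};x_j)\le\sum_{j=1}^n\mathsf I(\sigma;x_j\mid x_1,\dots,x_{j-1})=\mathsf I(\sigma;x_1,\dots,x_n).$$
The right side is zero in the first cycle, which is the only cycle when $M>n/8$. When $M\le n/8$, it is at most $M\ln2\le n/8$ in every cycle. In both cases, by Jensen's inequality, the square root in (9) averages at most $1/4$ over the segments of a cycle.

The learner thus misses the benchmark expert in at least a quarter of the first $F'm\ge T/2$ rounds, in expectation. Its expected regret is at least
$$\frac{\varepsilon T}{16}=\Omega\Big(\min\Big\{T,\sqrt{TFK/M}\Big\}\Big).$$
Averaging over the learner's coins, and then fixing a worst realization of the $x_j$ and the losses, completes the proof. ∎
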